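\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\bx}{\mathbin{\square}}

\title{Correlation inequalities\\ for non-overlapping return times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cut a sequence of symbols from a finite alphabet into blocks, and record how long each block takes to appear again. For an independent equidistributed sequence, we show that these return times satisfy the van den Berg--Kesten inequality for monotone events, and so are negatively associated, whatever the number and length of the blocks. Among stationary mixing sources that are approximately Markov, negative association at infinitely many block lengths characterises this case. For every stationary Markov source, the inequality holds conditionally on the types of the blocks. For functions that need not be monotone, we find the best exponent in a H\"older inequality for arbitrarily many return times of an equidistributed sequence. The same constant gives a sharp bound on the entropy rate of any stationary source by the entropy of one return time.
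\end{abstract}

\section{Introduction and main theorem}

\subsection{Statement of Problem}

Suppose that we observe a stationary process $(Z_i)$ on a finite alphabet $\A$, and wish to decide whether it is perfectly random. Maurer's test \cite{maurer} looks at how soon blocks of symbols are repeated. One such waiting time is easy to describe, but the test uses many, and they are not independent. We ask what can be said about their joint law without passing to a limit.

We assume that $|\A|\geq2$ and that every symbol has positive probability. We call the process \emph{equidistributed} if the $Z_i$ are independent and uniform on $\A$. For a block length $\ell$, put $X_i=(Z_{(i-1)\ell+1},\ldots,Z_{i\ell})$ and $N=|\A|^\ell$. Logarithms are natural.

\begin{definition}[Return time]
The non-overlapping return time of block $j$ is
$$S_j=\min\{t\geq1:X_{j+t}=X_j\}.$$
\end{definition}

By Poincar\'e recurrence, $S_j$ is almost surely finite. In the equidistributed case it is geometric with mean $N$.

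Johnson \cite{johnson} studied the Central Limit Theorem for $\sum_{j\leq k}\log S_j$. For equidistributed sources he replaced the $S_j$ by the times $R_j$ spent waiting, from a common starting point, for $k$ distinct blocks, and used negative association of the $R_j$. This replacement needs the `early matches' $S_j\leq k-j$ to be rare, so that $k$ must be much smaller than $N$. Maurer's test is run with $k$ much larger than $N$.

Are the $S_j$ themselves negatively associated, early matches included? We show that they are, and that they have the following stronger property.

\begin{definition}[Disjoint occurrence]
Let $\Omega$ be countable and totally ordered, and let $J$ be finite. A set $K\subseteq J$ \emph{certifies} $A\subseteq\Omega^J$ at $s$ if every vector agreeing with $s$ on $K$ lies in $A$. Write $A\bx B$ for the set of $s$ at which $A$ and $B$ have disjoint certificates. A random vector $U$ in $\Omega^J$ \emph{is BK} if
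\begin{equation}\label{eq:bk}
\pr(U\in A\bx B)\leq\pr(U\in A)\,\pr(U\in B)
\end{equation}
whenever $A$ and $B$ are both increasing or both decreasing.
\end{definition}

\begin{theorem}\label{thm:main}
If $(Z_i)$ is equidistributed, then $(S_1,\ldots,S_k)$ is BK for all $k$ and $\ell$. It remains BK after conditioning on any event of positive probability of the form
\begin{equation}\label{eq:cond}
\{S_j=s_j\mbox{ for }j\in I,\quad S_j>s_j\mbox{ for }j\in I'\},\qquad I,I'\subseteq\{1,\ldots,k\}.
\end{equation}
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}
\item A vector is \emph{negatively associated} if increasing functions $f$ and $g$ of disjoint sets of coordinates have covariance at most zero. This follows from (\ref{eq:bk}) on taking $A=\{f>u\}$ and $B=\{g>v\}$, and integrating over $u$ and $v$. The converse implication is false \cite{markstrom}.
\item For $k\leq N$, conditionally on there being no early match, the variables $S_j-(k-j)$ have the joint law of the $R_j$. So the theorem contains Proposition 3.2 of \cite{johnson}.
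\item Two standard routes to negative association are unavailable here. Section \ref{sec:examples} shows that the $S_j$ do not have negative regression, and that their threshold indicators need not be strongly Rayleigh.
\end{enumerate}
\end{remark}

We next ask which other sources behave in this way. Write $p(u)$ for the probability of a word $u$. The source is \emph{mixing} if the probability of seeing given words $u$ and $w$ at distance $m$ tends to $p(u)p(w)$ as $m\to\infty$. We call it \emph{approximately Markov} if there are $n_0$ and $\epsilon_n\to0$ such that
\begin{equation}\label{eq:markov}
e^{-\epsilon_n}p(uv)p(vw)\leq p(uvw)p(v)\leq e^{\epsilon_n}p(uv)p(vw)
\end{equation}
for all words $u,v,w$ with $|v|=n\geq n_0$. This covers Markov chains of any order, and sources whose conditional log-probabilities given the past have summable variations.

A \emph{type} is a function $\tau$ on $\A^\ell$ such that, for every $T$, the probability $p(x_1\cdots x_T)$ of a string of blocks depends only on $(\tau(x_1),\ldots,\tau(x_T))$. For an independent source we can use the symbol counts of the block. For a Markov chain we can use its first symbol, last symbol and transition counts. In both cases the number of values of $\tau$ is only polynomial in $\ell$.

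\begin{theorem}\label{thm:other}
Let $(Z_i)$ be stationary.
\begin{enumerate}
\item If $\tau$ is a type, then for every $k$ the conditional law of $(S_1,\ldots,S_k)$ given $(\tau(X_t))_{t\geq1}$ is almost surely BK.
\item If $(Z_i)$ is mixing and approximately Markov, but not equidistributed, then $\{S_1>1\}$ and $\{S_2>1\}$ are strictly positively correlated for all large $\ell$. If in addition the $Z_i$ are independent, this holds for every $\ell$.
\end{enumerate}
\end{theorem}

Thus, among mixing approximately Markov sources, negative association for infinitely many $\ell$ is equivalent to equidistribution.

Finally we drop monotonicity. Negative association gives $\ep\prod f_j(S_j)\leq\prod\ep f_j(S_j)$ when the $f_j\geq0$ are all increasing or all decreasing. For general $f_j$ the loss is governed by
$$r_N=1+\frac{(N-1)\log\bigl(N/(N-1)\bigr)}{\log N}\leq1+\frac1{\log N}.$$

\begin{theorem}\label{thm:holder}
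If $(Z_i)$ is equidistributed and $r=r_N$, then for all $k$ and all non-negative functions $f_1,\ldots,f_k$,
\begin{equation}\label{eq:holder}
\ep\prod_{j=1}^kf_j(S_j)\leq\prod_{j=1}^k\bigl(\ep f_j(S_j)^r\bigr)^{1/r}.
\end{equation}
For any $0<r<r_N$, this statement fails for all large $k$.
\end{theorem}

\begin{proposition}\label{prop:entropy}
For any stationary source on $\A$ with entropy rate $\mathcal H$, and any $\ell$, the entropy of $S_1$ satisfies
$$H(S_1)\geq r_N\,\ell\,\mathcal H.$$
Equality holds for the equidistributed source.
\end{proposition}

In Section \ref{sec:main} we prove Theorem \ref{thm:main} and the first part of Theorem \ref{thm:other}. The idea is to generate the return times by a knockout tournament with a random draw, chosen so that reversing the result of every match produces an independent copy. Section \ref{sec:converse} proves the second part of Theorem \ref{thm:other}, Section \ref{sec:holder} proves the last two results, and Section \ref{sec:examples} gives some explicit calculations.

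\subsection{Other similar results}

We describe the closest work that we know, and what we take from it.
\begin{enumerate}
\item {\bf Return times.} Coron and Naccache \cite{coron} found the joint law of two return times of an equidistributed source, and hence the variance of Maurer's statistic. Hikima, Iwasaki and Umeno \cite{hikima} extended the calculation to biased bits, and proved asymptotic normality for fixed $\ell$. We have not found an earlier correlation inequality for the whole vector $(S_1,\ldots,S_k)$. The bound $H(S_1)\geq\ell\mathcal H$, without the factor $r_N$, is implicit in the interval coding of Elias \cite{elias}.

\item {\bf Negative association.} Joag-Dev and Proschan \cite{joagdev} established this property for permutation distributions, and Dubhashi and Ranjan \cite{dubhashi} for balls in bins. Malinovsky and Rinott \cite{malinovsky} study it for tournaments.

\item {\bf Disjoint occurrence.} For product measures, (\ref{eq:bk}) is due to van den Berg and Kesten \cite{bk}. Reimer \cite{reimer} removed the monotonicity assumption by means of the following result, which we use in the form of Proposition 1.3 of \cite{bj}. Write $\bar\omega$ for $\omega$ with every bit flipped, and $\bar B=\{\bar\omega:\omega\in B\}$.
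\begin{theorem}[Reimer]\label{thm:reimer}
For arbitrary $A,B\subseteq\{0,1\}^m$, we have $|A\bx B|\leq|A\cap\bar B|$.
\end{theorem}
Van den Berg and Jonasson \cite{bj} used it to prove (\ref{eq:bk}) for random subsets of fixed size. Further non-product examples appear in \cite{bg,jonasson,meszaros}. We follow \cite{reimer,bj} in representing two independent copies as opposite points of a cube. There the two copies exchange the values of some coordinates. Here they exchange the results of matches, and a return time may take many values on one cube.

\item {\bf H\"older inequalities.} Carlen, Lieb and Loss \cite{cll} proved the analogue of (\ref{eq:holder}) for a uniform random permutation with $r=2$, and Bristiel and Caputo \cite{bristiel} found the best exponent. Our Lemma \ref{lem:entropy} is a reformulation of a case of an inequality in \cite{bristiel}, and we include its proof only for completeness.
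\end{enumerate}

\subsection{Applications}

Both applications concern tests of the null hypothesis of equidistribution, and hold for every $k$ and $\ell$.
\begin{enumerate}
\item {\bf (Significance levels)} Theorem \ref{thm:main} gives $\var(\sum_{j\leq k}\log S_j)\leq k\var(\log S_1)$, in agreement with the reduced variance reported in \cite{johnson}. For a function $g$, put $\Lambda^*(y)=\sup_{\lambda\geq0}(\lambda y-\log\ep e^{\lambda g(S_1)})$. By Markov's inequality,
$$\pr\Bigl(\sum_{j=1}^kg(S_j)\geq ky\Bigr)\leq
\begin{cases}
\exp(-k\Lambda^*(y))&\mbox{if $g$ is monotone,}\\
\exp(-k\Lambda^*(y)/r_N)&\mbox{for any $g$.}
\end{cases}$$
The second bound uses (\ref{eq:holder}) with $f_j=e^{\lambda g/r_N}$.

\item {\bf (Several tests on the same data)} Consider tests with decreasing rejection regions and levels $\alpha_1,\ldots,\alpha_n$, each of which may use all the return times. Let $V$ be the largest number of them that reject with pairwise disjoint certificates. If $A$ and $B$ are decreasing then so is $A\bx B$, so we can iterate (\ref{eq:bk}). A union bound gives
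$$\pr(V\geq m)\leq(\alpha_1+\cdots+\alpha_n)^m/m!.$$
Similarly, let $M$ be the largest number of indices $j$ with $S_j\leq a$ in any window of a given width in $\{1,\ldots,k\}$. Splitting these indices into two sets gives $\pr(M\geq m+n)\leq\pr(M\geq m)\pr(M\geq n)$. In both cases the certificates depend on the data, so negative association does not apply directly.
\end{enumerate}

\section{Proof of Main Theorem}\label{sec:main}

\subsection{Keeping the early matches}

We regard each position as a customer, who is served when its block next appears. The following setting allows for both types and conditioning.

\begin{definition}\label{def:queue}
A \emph{queue} consists of a finite set $J$ of customers, a finite set $\T$ of integer times, and sets $E_t\subseteq J$ of customers eligible at each $t\in\T$, such that
\begin{equation}\label{eq:nested}
\mbox{for $u<t$, either $E_u\subseteq E_t$ or $E_u\cap E_t=\emptyset$.}
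\end{equation}
A \emph{schedule} is an injection $\sigma:\T\to J$ with $\sigma(t)\in E_t$ for all $t$, and we require that one exists. The \emph{departure time} of $j$ is $D_j=\sigma^{-1}(j)$, or $\infty$ if $j$ is never served.
\end{definition}

However the earlier customers were chosen, (\ref{eq:nested}) shows that the number of unserved members of $E_t$ at time $t$ is
$$n_t=|E_t|-|\{u<t:E_u\subseteq E_t\}|.$$
So $n_t\geq1$, there are $\prod_tn_t$ schedules, and a uniform schedule is obtained by making a uniform choice at each time. This is the familiar way of counting permutations with one-sided restrictions (see \cite{dgh}).

\begin{lemma}\label{lem:words}
Let $\tau$ be a function on $\A^\ell$, and let $X_1,\ldots,X_T$ be independent, with $X_t$ uniform on $\tau^{-1}(c_t)$ for given values $c_t$. Then these blocks determine a uniform schedule of a queue whose customers include $1,\ldots,T$, and
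$$D_j=j+S_j\ \mbox{ if }j+S_j\leq T,\qquad D_j=\infty\ \mbox{ otherwise.}$$
\end{lemma}

\begin{proof}
Take $\T=\{1,\ldots,T\}$, let $J$ be the disjoint union of $\A^\ell$ and $\T$, and set
$$E_t=\tau^{-1}(c_t)\cup\{j<t:c_j=c_t\}.$$
Then (\ref{eq:nested}) holds, and $n_t=|\tau^{-1}(c_t)|$. Let $\sigma(t)$ be the largest $j<t$ with $X_j=X_t$, or the block $X_t$ itself if there is no such $j$. This is a schedule with the stated departure times.

The blocks can be recovered from $\sigma$ one after another, so the map from strings of blocks to schedules is injective. Both sets have $\prod_tn_t$ elements, so it is a bijection.
\end{proof}

\subsection{A random draw}

Fix a queue. We construct a changing family of disjoint non-empty \emph{groups} of customers, starting with all the singletons. At each time $t\in\T$, in increasing order, choose two of the groups contained in $E_t$, independently and uniformly. If they differ, replace them by their union. If the same group is chosen twice, delete it.

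Just before time $t$, every group is a singleton or lies in some $E_u$ with $u<t$. It is therefore contained in $E_t$ or disjoint from it. An earlier step $u$ reduces the number of groups inside $E_t$ by one if $E_u\subseteq E_t$, and otherwise leaves that number unchanged. Hence exactly $n_t$ groups are available at time $t$.

The \emph{draw} $e=(e_t)$ is the sequence of \emph{unordered} pairs chosen, and it determines the groups at all times. Label the members of $e_t$ as $G_t^0$ and $G_t^1$ by any fixed rule, with $G_t^0=G_t^1$ if a group was chosen twice. A vector $\omega\in\{0,1\}^{\T}$ names a loser $G_t^{\omega_t}$ for each match. Define
\begin{equation}\label{eq:depart}
D_j(e,\omega)=\min\{t:j\in G_t^{\omega_t}\},\qquad\min\emptyset=\infty,
\end{equation}
and say that $j$ is \emph{waiting} at time $t$ if $D_j(e,\omega)\geq t$.

\begin{lemma}\label{lem:one}
For every $e$ and $\omega$, each group present just before time $t$ contains exactly one waiting customer, and each waiting customer belongs to such a group.
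\end{lemma}

\begin{proof}
This is true initially. If it holds at time $t$, then the only customer who departs at $t$ is the waiting member of $G_t^{\omega_t}$. If $G_t^0\neq G_t^1$, their union is left with one waiting member. If $G_t^0=G_t^1$, this group is left with none, and is deleted.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $e$ be the random draw, and let $\omega$ be uniform on $\{0,1\}^{\T}$ and independent of $e$. Then $D(e,\omega)$ and $D(e,\bar\omega)$ are the departure times of two independent uniform schedules.
\end{lemma}

\begin{proof}
Condition on $(e_u,\omega_u)_{u<t}$. This fixes the groups, and the customers waiting under each of $\omega$ and $\bar\omega$. The ordered pair $(G_t^{\omega_t},G_t^{1-\omega_t})$ is uniform on its $n_t^2$ possible values. Indeed, a repeated group has probability $1/n_t^2$, and an ordered pair of distinct groups has probability $(2/n_t^2)(1/2)$.

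By Lemma \ref{lem:one}, the available groups are in bijection with the members of $E_t$ waiting under $\omega$, and also with those waiting under $\bar\omega$. So the customers served at time $t$ in the two systems are conditionally independent, each uniform among the $n_t$ possibilities in its own system. Every pair of schedules therefore has probability $\prod_tn_t^{-2}$.
\end{proof}

\subsection{Disjoint certificates}

Once the draw is fixed, a customer can guarantee a late departure by the matches that it wins, and an early departure by the match that it loses. Different customers use different matches.

For $A\subseteq(\mathbb Z\cup\{\infty\})^J$, write $A_e=\{\omega:D(e,\omega)\in A\}$. This set need not be monotone, even when $A$ is.

\begin{lemma}\label{lem:cert}
If $A$ and $B$ are both increasing or both decreasing, then $(A\bx B)_e\subseteq A_e\bx B_e$ for every draw $e$.
\end{lemma}

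\begin{proof}
Let $d=D(e,\omega)$, and suppose that disjoint sets $K,L\subseteq J$ certify $A$ and $B$ at $d$.

In the increasing case, put
$$W_j=\{t<d_j:j\in G_t^{1-\omega_t}\}.$$
If $t\in W_j$ then $j$ is the unique waiting member of $G_t^{1-\omega_t}$, so the $W_j$ are disjoint. Suppose that $\omega'$ agrees with $\omega$ on $W_j$, and let $t<d_j$, so that $j\notin G_t^{\omega_t}$. Either $t\in W_j$ and $\omega'_t=\omega_t$, or $j$ belongs to neither of $G_t^0$ and $G_t^1$. In both cases $j\notin G_t^{\omega'_t}$. By (\ref{eq:depart}), $D_j(e,\omega')\geq d_j$.

Now let $\omega'$ agree with $\omega$ on $\bigcup_{j\in K}W_j$, and put $d'=D(e,\omega')$. The vector equal to $d$ on $K$ and to $d'$ elsewhere lies in $A$, and is at most $d'$. Hence $d'\in A$. Thus $\bigcup_{j\in K}W_j$ certifies $A_e$ at $\omega$, and likewise the disjoint set $\bigcup_{j\in L}W_j$ certifies $B_e$.

In the decreasing case, put $W_j=\{d_j\}$ if $d_j$ is finite, and $W_j=\emptyset$ otherwise. These sets are disjoint because only one customer departs at each time. Agreement with $\omega$ on $W_j$ forces $D_j(e,\omega')\leq d_j$, and we conclude in the same way.
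\end{proof}

\begin{proposition}\label{prop:queue}
The departure times of a uniform schedule of any queue are BK.
\end{proposition}

\begin{proof}
Write $m=|\T|$. Using Lemma \ref{lem:indep}, Lemma \ref{lem:cert} and Theorem \ref{thm:reimer} in turn, with expectations over the draw,
$$\pr(D\in A\bx B)=2^{-m}\,\ep|(A\bx B)_e|\leq2^{-m}\,\ep|A_e\bx B_e|\leq2^{-m}\,\ep|A_e\cap\overline{B_e}|.$$
The last expression is $\pr(D(e,\omega)\in A,\ D(e,\bar\omega)\in B)$. By Lemma \ref{lem:indep}, it equals $\pr(D\in A)\pr(D\in B)$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

The BK property is preserved by any map $\Psi$ that discards some coordinates and applies a non-decreasing function to each of the others. This is because $\Psi^{-1}$ preserves monotonicity, and $\Psi^{-1}(A\bx B)\subseteq\Psi^{-1}(A)\bx\Psi^{-1}(B)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
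Apply Lemma \ref{lem:words} with $\tau$ constant and $T\geq k$. The truncated return time
$$S_j^{(T)}=\min(S_j,T+1-j)=\max\bigl(1,\min(D_j,T+1)-j\bigr)$$
is a non-decreasing function of $D_j$, so $(S_j^{(T)})_{j\leq k}$ is BK by Proposition \ref{prop:queue}. Almost surely this vector equals $(S_j)_{j\leq k}$ for all large $T$, so (\ref{eq:bk}) passes to the limit.

For large $T$, the event (\ref{eq:cond}) is an intersection of conditions of the forms $D_j>d$ and $D_j=d$. To impose the first, remove $j$ from every $E_t$ with $t\leq d$. To impose the second, replace $E_d$ by $\{j\}$ and remove $j$ from every other $E_t$. Both operations preserve (\ref{eq:nested}), and the new schedules are exactly the old ones that satisfy the condition. So the conditional law is again that of a uniform schedule, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}, part 1]
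Given the types of the first $T'\geq T$ blocks, all strings with those types are equally likely. Hence $X_1,\ldots,X_T$ are conditionally independent and uniform on their type classes. Letting $T'\to\infty$, the same is true given all the types. For almost every type sequence the $S_j$ are conditionally almost surely finite, so we can apply Lemma \ref{lem:words} and argue as above.
\end{proof}

\section{Negative association forces equidistribution}\label{sec:converse}

The obstruction for other sources is that a block which has just repeated tends to be one that repeats easily. We show that avoiding this effect leaves no freedom in the choice of source.

\begin{proof}[Proof of Theorem \ref{thm:other}, part 2]
For a block $x$ with $p(x)>0$, put $\kappa(x)=p(xx)/p(x)$, and let $\rho=\ep\kappa(X_1)=\pr(S_1=1)$. Taking complements, the covariance in question is
$$\sum_xp(xxx)-\rho^2.$$
For an independent source this is $\var(p(X_1))$, which is positive unless the source is equidistributed.

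In general, suppose that the covariance is at most zero for infinitely many $\ell$, and take all limits along these values. By (\ref{eq:markov}) with $u=v=w=x$,
\begin{equation}\label{eq:second}
\ep\kappa(X_1)^2\leq e^{\epsilon_\ell}\sum_xp(xxx)\leq e^{\epsilon_\ell}\rho^2.
\end{equation}
Fix $n\geq n_0$, and let $u$ and $w$ be the first and last $n$ symbols of a block $x$ with $p(x)>0$. Apply (\ref{eq:markov}) to $xx$ with middle word $w$, and then to $wx$ with middle word $u$. Writing $e^{\pm\epsilon}$ for a factor between $e^{-\epsilon}$ and $e^{\epsilon}$, we obtain
\begin{equation}\label{eq:ends}
\kappa(x)=e^{\pm2\epsilon_n}\,p(x)\,\frac{p(wu)}{p(w)p(u)}.
\end{equation}
By mixing, the probability that $X_1$ begins with $u$ and ends with $w$ tends to $p(u)p(w)$. Choosing a pair with $p(wu)>0$ shows that $\rho>0$ for large $\ell$. Hence (\ref{eq:second}) gives
\begin{equation}\label{eq:const}
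\kappa(X_1)/\rho\to1\quad\mbox{in probability.}
\end{equation}

We first deduce that every word has positive probability. If $p(u)p(w)>0$ but $p(wu)=0$, then by (\ref{eq:ends}) the probability that $\kappa(X_1)=0$ stays bounded away from zero, contradicting (\ref{eq:const}). So words of positive probability and equal length $n\geq n_0$ can always be concatenated. By stationarity, any word of positive probability extends to longer such words on either side, so the restriction on lengths can be dropped. Starting from single symbols, we obtain all words.

Now put $i=\lceil\ell/2\rceil$, and write $x^a$ for $x$ with its $i$th symbol changed to $a$. If $x=yvbv'y'$, where $b$ is the $i$th symbol and $|v|=|v'|=n_0$, then two applications of (\ref{eq:markov}) give
$$p(x)=e^{\pm2\epsilon_{n_0}}\,\frac{p(yv)\,p(vbv')\,p(v'y')}{p(v)\,p(v')}.$$
Only the factor $p(vbv')$ involves $b$, and it takes finitely many values, all positive. So $p(x)\leq Cp(x^a)$ for a constant $C$ independent of $\ell$. Consequently $\pr(X_1^a\in F)\leq C|\A|\,\pr(X_1\in F)$ for every set $F$, and (\ref{eq:const}) also holds with $X_1^a$ in place of $X_1$.

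For large $\ell$, these two blocks have the same first and last $n$ symbols, so (\ref{eq:ends}) gives
$$\frac{p(X_1^a)}{p(X_1)}=e^{\pm4\epsilon_n}\,\frac{\kappa(X_1^a)}{\kappa(X_1)}.$$
Since $n$ is arbitrary, the left side tends to $1$ in probability. Therefore
$$\pr\bigl(Z_i=a\mid Z_t:1\leq t\leq\ell,\ t\neq i\bigr)=\frac{p(X_1^a)}{\sum_bp(X_1^b)}\longrightarrow\frac1{|\A|}$$
in probability, and so in $L^1$. Taking conditional expectations, for each fixed $m$,
$$\ep\Bigl|\pr(Z_i=a\mid Z_{i-m},\ldots,Z_{i-1})-\frac1{|\A|}\Bigr|\longrightarrow0.$$
By stationarity this quantity does not depend on $\ell$, so it is zero. As $a$ and $m$ are arbitrary, the source is equidistributed.
\end{proof}

\section{Functions that are not monotone}\label{sec:holder}

Write $r=r_N$ and $h(y)=-y\log y-(1-y)\log(1-y)$. The definition of $r$ says that $Nh(1/N)=r\log N$.

\begin{lemma}[see \cite{bristiel}]\label{lem:entropy}
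For every probability vector $q$ on $N$ points, $\sum_xh(q_x)\geq rH(q)$.
\end{lemma}

\begin{proof}
For $N=2$ this is an identity. Let $N\geq3$, $m=N-1$ and $c=r-1$. Since $(1+1/m)^m\geq2$ and $N\leq2^m$, we have $c\geq1/m$. We must show that $\sum_x\phi(q_x)\geq0$, where
$$\phi(y)=cy\log y-(1-y)\log(1-y),\qquad\phi''(y)=\frac cy-\frac1{1-y}.$$
This function is strictly convex on $[0,y^*]$ and strictly concave on $[y^*,1]$, where $y^*=c/(1+c)$. So at a minimising $q$, at most one coordinate exceeds $y^*$, and those not exceeding $y^*$ are equal. It is therefore enough to show that $g(s)=\phi(1-s)+m\phi(s/m)$ is non-negative on $[0,1]$.

With $s_0=m/N$, we have $g(0)=g(s_0)=g'(s_0)=0$. Also
$$sg''(s)=c-1+\sum_{n\geq1}(c-m^{-n})s^n$$
is strictly increasing on $(0,1)$. Hence, for some $s_1$, the function $g$ is strictly concave on $[0,s_1]$ and convex on $[s_1,1]$. If $s_0\leq s_1$, strict concavity would give $g(0)<0$. So $s_0>s_1$, and $g\geq0$ on $[s_1,1]$ by convexity. Concavity then gives $g\geq0$ on $[0,s_1]$.
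\end{proof}

\begin{lemma}\label{lem:step}
For any $N$ positive numbers $z_x$,
$$\frac1N\sum_xz_x\leq\prod_x\Bigl(1-\frac1N+\frac{z_x^r}N\Bigr)^{1/r}.$$
\end{lemma}

\begin{proof}
Put $q_x=z_x/\sum_yz_y$. By concavity of the logarithm,
$$\log\Bigl(1-\frac1N+\frac{z_x^r}N\Bigr)\geq q_x\log\frac{z_x^r}{Nq_x}+(1-q_x)\log\frac{1-1/N}{1-q_x}.$$
The right sides sum to $r\sum_xq_x\log z_x+\sum_xh(q_x)-r\log N$. By Lemma \ref{lem:entropy}, this is at least
$r\bigl(\sum_xq_x\log z_x+H(q)-\log N\bigr)=r\log\bigl(N^{-1}\sum_xz_x\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
By approximation, we may assume that the $f_j$ are bounded and strictly positive. Let $\F_t$ be generated by $X_1,\ldots,X_t$, and put
$$M_j(t)=\ep\bigl(f_j(S_j)^r\mid\F_t\bigr),\qquad Y_t=\prod_{j=1}^kM_j(t)^{1/r}.$$
Call $j\leq k$ \emph{open} at time $t$ if $j<t\leq j+S_j$. The open indices are determined by $\F_{t-1}$, and their blocks $X_j$ are distinct.

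If $j$ is not open then $M_j(t)=M_j(t-1)$, because either $S_j$ is already known, or $t\leq j$ and $S_j$ is independent of $\F_t$. If $j$ is open then $M_j(t)$ equals $u_j=f_j(t-j)^r$ when $X_t=X_j$, and equals $v_j=\ep(f_j(S_j)^r\mid S_j>t-j)$ otherwise. In that case $M_j(t-1)=u_j/N+(1-1/N)v_j$.

Put $z_x=(u_j/v_j)^{1/r}$ if $x=X_j$ for an open $j$, and $z_x=1$ for all other blocks. These numbers are $\F_{t-1}$-measurable, and
$$\frac{Y_t}{Y_{t-1}}=z_{X_t}\prod_x\Bigl(1-\frac1N+\frac{z_x^r}N\Bigr)^{-1/r}.$$
By Lemma \ref{lem:step}, $(Y_t)$ is a supermartingale. It starts at the right side of (\ref{eq:holder}) and converges to $\prod_jf_j(S_j)$, so Fatou's Lemma gives (\ref{eq:holder}).

For sharpness, take $f_j(s)=\I(s=N)$, so that $\ep f_j(S_j)=N^{-1}(1-1/N)^{N-1}=N^{-r}$. We have $S_1=\cdots=S_k=N$ whenever $X_1,\ldots,X_N$ are distinct and $X_{j+N}=X_j$ for all $j\leq k$. So (\ref{eq:holder}) with exponent $r'$ would give
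$$N!\,N^{-N-k}\leq N^{-kr/r'},$$
which is false for large $k$ if $r'<r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Extend the process to negative times, and put $q_x=\pr(X_0=x\mid X_{-1},X_{-2},\ldots)$, so that $\ep H(q)=\ell\mathcal H$. The event $\{S_{-s}\geq s\}$ says that $-s$ is the last negative time at which the block $X_{-s}$ appears. It is determined by the past, and on it the conditional probability that $S_{-s}=s$ is $q_{X_{-s}}$. By the chain rule, stationarity and concavity of $h$,
\begin{align*}
H(S_1)&=\sum_{s\geq1}\pr(S_1\geq s)\,h\bigl(\pr(S_1=s\mid S_1\geq s)\bigr)\\
&\geq\ep\sum_{s\geq1}\I(S_{-s}\geq s)\,h(q_{X_{-s}}).
\end{align*}
The last sum has one term for each block that appears in the past. By recurrence, $q_x=0$ almost surely for every other block. So Lemma \ref{lem:entropy} gives $H(S_1)\geq\ep\sum_xh(q_x)\geq r\ell\mathcal H$. In the equidistributed case both sides equal $Nh(1/N)$.
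\end{proof}

\section{Explicit calculations}\label{sec:examples}

We finish with some small examples which show the limits of these results. In the first three, the source is equidistributed and $N\geq2$ is arbitrary.
\begin{enumerate}
\item Monotonicity is needed in Theorem \ref{thm:main}, since
$$\pr(S_1=2,S_2=2)=\frac{N-1}{N^3}>\frac{(N-1)^2}{N^4}=\pr(S_1=2)\pr(S_2=2).$$

\item Increasing $S_1$ need not make $S_2$ stochastically smaller, so negative regression in the sense of \cite{dubhashi} fails. Indeed, $\pr(S_2>1\mid S_1=1)=1-1/N$, whereas $\pr(S_2>1\mid S_1=2)=1$.

\item Put $\xi_j=\I(S_j>2)$, $\alpha=1-1/N$ and $\beta=1-2/N$. Counting the blocks forbidden at each step gives
$$\ep\xi_j=\alpha^2,\quad\ep\xi_1\xi_2=\ep\xi_2\xi_3=\alpha^2\beta,\quad\ep\xi_1\xi_3=\alpha^4,\quad\ep\xi_1\xi_2\xi_3=\alpha^2\beta^2.$$
Reweight the law by $1+u\xi_2$, with $u>0$. The covariance of $\xi_1$ and $\xi_3$ then has the sign of
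$$(\alpha^4+u\alpha^2\beta^2)(1+u\alpha^2)-(\alpha^2+u\alpha^2\beta)^2=u\alpha^2(\alpha^2-\beta)^2>0.$$
Strongly Rayleigh laws remain negatively correlated under such reweighting \cite{bbl}, so the law of $(\xi_1,\xi_2,\xi_3)$ is not strongly Rayleigh.

\item In part 2 of Theorem \ref{thm:other}, mixing cannot simply be omitted, since a periodic sequence with a uniform random phase has constant return times for large $\ell$. Nor can we always take $\ell=1$. For $|\A|\geq3$, consider the mixing Markov chain that moves to a uniformly chosen different symbol. Its first $T$ symbols have the equidistributed law conditioned on $S_j>1$ for all $j<T$. By Theorem \ref{thm:main} and truncation, its return times for $\ell=1$ are BK.
\end{enumerate}

\end{document}
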